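\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf A Sharp Factor in the Stabilization Threshold of Scalar LQG Control under Log-Concave Adversarial Attack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the adversarial linear quadratic Gaussian game of Li, D\'an and Liu, an adversary scales the state of a scalar plant and adds Gaussian noise. It must leave the agent $\frac12\log\lambda$ nats of information per stage, and it discloses its choice after each stage. For a plant with pole $|\alpha|>1$, the mean-square stabilization threshold is $\lambda=\alpha^2$. This paper determines how far that guarantee extends when the adversary may use any log-concave noise. The threshold is then strictly higher for every $|\alpha|>1$. With two or more sensors it lies between $K(\alpha^2-1)$ and $K\alpha^2$, where $K=6e^{2\gamma-2}\approx2.576$ and $\gamma$ is Euler's constant. With one sensor it is $\alpha^2+\Theta(|\alpha|)$ as $|\alpha|\to\infty$. Without log-concavity, a mixture of two Gaussian noises defeats every $\lambda$. The constant $K$ comes from a sharp, dimension-free moment inequality for the entropy of one coordinate of a log-concave random vector given the values of the others.
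\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}
A controller can withstand corrupted measurements only if the corruption is limited in some way. Li, D\'an and Liu~\cite{ldl} proposed to limit it by information. In their adversarial linear quadratic Gaussian (ALQG) game, each manipulated observation must have mutual information at least $\frac12\log\lambda$ with the state, computed under the current belief of the agent. For a time-invariant scalar plant with pole $\alpha$, they found stationary equilibria with finite average reward when $\lambda>\alpha^2$. This condition says that information arrives faster than the plant generates entropy.

The condition makes no reference to the noise law, but the adversary of~\cite{ldl} can add only Gaussian noise. An attacker has no reason to accept that restriction. Some restriction is needed, since we show that a mixture of two Gaussian noises destabilizes the plant for every $\lambda$. We therefore study log-concave noise. This class contains the Gaussian, uniform, exponential and Laplace laws, and it keeps the entropy power of the belief comparable to its variance. We allow $d\geq1$ sensors and keep the other rules of~\cite{ldl}, including the disclosure of the attack after each stage.

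We make two contributions. First, we locate the mean-square stabilization threshold $\lambda_d^*$ of this game. For every $|\alpha|>1$,
\begin{gather}
K(\alpha^2-1)\leq\lambda_d^*\leq K\alpha^2\quad(d\geq2),\qquad K=6e^{2\gamma-2}=2.5758\ldots,\label{main2}\\
\alpha^2+\tfrac13(|\alpha|-1)\leq\lambda_1^*\leq\alpha^2+c_0|\alpha|,\label{main1}
\end{gather}
where $c_0$ is an absolute constant. Thus any margin above $\frac12\log_2K\approx0.68$ bits per stage protects against all log-concave attacks, and no smaller margin works for all plants. The lower bounds come from pure attack strategies and hold against all agents, including nonlinear ones.

Second, we prove the inequality behind the upper bound in~\eqref{main2}. If $(X,Y)$ has a log-concave density on $\mathbb R\times\mathbb R^d$, then the average of $e^{2h(X|Y=y)}$ over $y$ is at most $Ke^{2h(X|Y)}$. We obtain the best constant for every positive moment.

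Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} defines the game. The results are in Section~\ref{sec:analysis} and are evaluated in Section~\ref{sec:num}. Section~\ref{sec:concl} lists what remains open. The longer proofs are in the appendix.

{\bf Notation:} Logarithms are natural, $h$ is differential entropy, $I$ is mutual information, and $\gamma$ is Euler's constant. The entropy power of a density $b$ on $\mathbb R$ is $\Phi(b)=e^{2h(b)}$. We write $x_+=\max(x,0)$ and $\log_+x=(\log x)_+$, and $|J|$ is the length of an interval $J$. The letter $c$ denotes positive absolute constants that may change from line to line.

\section{RELATED WORK}
\label{sec:related}
The rate $\log|\alpha|$ is familiar from data-rate theorems~\cite{tatikonda,nair}. It is known that average information does not determine moment stability. This was shown for noisy channels in~\cite{sahai}, and the effect of a fluctuating rate was quantified in~\cite{minero}. Our attacks exploit the same effect. In those works the channel is given and the encoder helps the controller. Here an opponent chooses the channel, and the question is how much fluctuation it can create.

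M.~Li et al.~\cite{sensing1,sensing2} study the information that a fixed sensor must supply, and use log-concavity of the posterior to pass from entropy to estimation error. The sufficient condition in~\cite{sensing1} concerns plants without process noise and smooth log-likelihoods with a curvature bound. Our game has process noise, and its likelihoods are chosen adaptively and need not be smooth.

Entropy and variance of log-concave laws were compared in~\cite{bobkov,marsiglietti}. The sharp bound on the line is due to Melbourne, Nayar and Roberto~\cite{mnr}. Together with linear estimation, it gives $\lambda_1^*\leq(2\pi/e)\alpha^2\approx2.311\alpha^2$, which is the best bound we could derive directly from earlier results. For large $|\alpha|$, \eqref{main1} replaces the factor $2\pi/e$ by $1+o(1)$, while~\eqref{main2} shows that $2\pi/e$ is too small for two sensors.

For the uniform law on a convex body, $e^{h(X|Y=y)}$ is a chord length and is concave in $y$. Our entropy inequality then follows from the moment inequalities of Berwald and Borell~\cite{berwald,borell}. For general log-concave laws this concavity fails, and Lemma~\ref{lem:key} takes its place. The last step of our proof is the classical comparison of a law with increasing hazard rate to an exponential law~\cite{barlow}. Sharp concentration of a related quantity, the information content of a log-concave vector, was proved in~\cite{fmw}.

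\section{ADVERSARIAL LQG CONTROL WITH LOG-CONCAVE NOISE}
\label{sec:model}
For $i\geq1$, the state $s_i\in\mathbb R$, the report $\hat s_i\in\mathbb R^d$, the action $a_i\in\mathbb R$ and the reward $r_i$ satisfy
\begin{gather}
s_{i+1}=\alpha s_i+\beta a_i+z_i,\qquad|\alpha|>1,\ \beta\neq0;\\
\hat s_i=\pi_is_i+c_i,\qquad C_i\sim\nu_i;\\
r_i=-\theta s_i^2-\phi a_i^2,\qquad\theta,\phi>0.
\end{gather}
Capital letters denote the corresponding random variables. The initial state $S_1\sim\mathcal N(\mu_1,\sigma_1^2)$ and the disturbances $Z_i\sim\mathcal N(0,\omega^2)$ are independent, with $\sigma_1,\omega>0$.

\subsection{Adversarial Model}
The public history $\mathcal F_i$ consists of $(\pi_k,\nu_k,\hat s_k,a_k)$ for $k<i$. The belief $b_i$ is the density of $S_i$ given $\mathcal F_i$. Its mean and variance are $\mu_i$ and $\sigma_i^2$.

In stage $i$ the adversary uses $\mathcal F_i$, and possibly independent randomization, to choose gains $\pi_i\in[\varepsilon',\varepsilon]^d$ and a log-concave density $\nu_i$ on $\mathbb R^d$. We assume only that $[\varepsilon',\varepsilon]$ contains a nonzero number. Every choice must satisfy
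\begin{equation}
I(S;\pi_iS+C)\geq\tfrac12\log\lambda>0\quad\text{for independent }S\sim b_i,\ C\sim\nu_i.
\label{constraint}
\end{equation}
The noise is then drawn afresh from $\nu_i$. The agent chooses $a_i$ by any measurable, possibly randomized, rule based on $\mathcal F_i$ and $\hat s_i$. The pair $(\pi_i,\nu_i)$ becomes public at the end of the stage. Requiring $\nu_i$ to have mean zero would change none of our results, since a known shift does not affect the beliefs.

\subsection{Stabilization Threshold}
An agent strategy is \emph{stabilizing} if $\liminf_{N\to\infty}\frac1N\sum_{i=1}^NE(R_i)$ is bounded below, uniformly over all adversarial strategies. The \emph{threshold} $\lambda_d^*$ is the infimum of the values $\lambda>1$ for which such a strategy exists.

Our upper bounds use the strategy
\begin{equation}
a_i=-\kappa\mu_i,\qquad\text{with any fixed $\kappa$ such that }|\alpha-\beta\kappa|<1.
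\label{agent}
\end{equation}
The stationary babbling strategy of~\cite[Theorem~4]{ldl} has this form. Our lower bounds use the same fixed nonzero gain on every sensor. After dividing the reports by it, we may take this gain to be one.

\subsection{Two Reference Cases}
If only Gaussian noise is allowed, then~\eqref{constraint} gives $\sigma_{i+1}^2\leq\alpha^2\sigma_i^2/\lambda+\omega^2$, and the adversary can enforce equality. The threshold is then $\alpha^2$ for every $d$, in agreement with~\cite{ldl}. For Gaussian mixtures there is no finite threshold.

\begin{proposition}
Let $d=1$, and allow $\nu_i$ to be any mixture of two centered Gaussian densities. For every $\lambda$ there is an attack satisfying~\eqref{constraint} under which $E(S_i^2)$ grows exponentially for every agent strategy.
\label{pro:mix}
\end{proposition}

\begin{proof}
Let $\nu_i$ put weight $2^{-i-1}$ on $\mathcal N(0,\delta_i^2)$ and the rest on $\mathcal N(0,2^i\alpha^{2i-2})$. The belief has an independent Gaussian summand of variance at least $\min(\sigma_1^2,\omega^2)$, and the label of the component carries at most $\log2$ nats. The mutual information is therefore at least $2^{-i-2}\log(\min(\sigma_1^2,\omega^2)/\delta_i^2)-\log2$. So~\eqref{constraint} holds for small enough deterministic $\delta_i$.

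Give the agent all labels and disturbances. With probability at least $1/2$, the second component is drawn in every stage. On this event, report $k$ amounts to an observation of $S_1$ in Gaussian noise of variance $2^k$. The conditional variance of $S_1$ then stays above $(1+\sigma_1^{-2})^{-1}$. Hence $E(S_i^2)\geq\frac12\alpha^{2i-2}(1+\sigma_1^{-2})^{-1}$.
\end{proof}

\section{THRESHOLD ANALYSIS}
\label{sec:analysis}
We begin with the evolution of the entropy of the belief. From it we derive a guarantee for the agent, and we then construct attacks that nearly match the guarantee.

\subsection{Belief Update and Entropy Power}
Let $\mathcal L$ be the set of log-concave probability densities on $\mathbb R$, with the $L^1$ distance. Let $\mathcal L_0$ be the subset with mean zero and variance one. We use the following known facts.

\begin{property}
\label{prp:known}
\leavevmode
\begin{enumerate}
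\item[(a)] Integrating a log-concave function over some of its variables gives a log-concave function (Pr\'ekopa's theorem~\cite{prekopa}).
\item[(b)] If $b\in\mathcal L$ has variance $\sigma^2$, then $e^2\sigma^2\leq\Phi(b)\leq2\pi e\sigma^2$ and $\|b\|_\infty\leq e^{1-h(b)}\leq1/\sigma$~\cite{mnr,bobkov}.
\item[(c)] Every $b\in\mathcal L_0$ satisfies $b(x)\leq ce^{-|x|/c}$ on $\mathbb R$, and $b(x)\geq1/c$ for $|x|\leq1/c$~\cite{lovasz}.
\item[(d)] Weak convergence within $\mathcal L$ implies convergence almost everywhere, in $L^1$, and of all moments~\cite{cule}. With (c), it follows that $\mathcal L_0$ is compact and that $h$ is continuous on $\mathcal L$.
\end{enumerate}
\end{property}

At the end of stage $i$, the posterior density of $S_i$ is $b_i^+(s)\propto b_i(s)\nu_i(\hat s_i-\pi_is)$. The next belief is the density of $\alpha X+\beta a_i+Z_i$ with $X\sim b_i^+$. All these densities lie in $\mathcal L$. The disturbance has a bounded effect on $e^{h}$.

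\begin{property}
Let $X\sim b$ and $Z$ be independent with densities in $\mathcal L$, and let $Z$ have variance $\omega^2$. Then
\begin{equation}
h(X+Z)\leq h(X)+c\,\omega\|b\|_\infty,\qquad e^{h(X+Z)}\leq e^{h(X)}+c\,\omega.
\label{smooth}
\end{equation}
\label{prp:smooth}
\end{property}

Constraint~\eqref{constraint} bounds the mean of $h(b_i^+)$, whereas the reward depends on the mean of $e^{2h(b_i^+)}$. In the Gaussian game the posterior entropy does not depend on the report, so the distinction does not arise. The next theorem gives the largest possible discrepancy for log-concave laws. For $p>0$ define
\begin{equation}
K_p=\Gamma(2+p)^{2/p}e^{2\gamma-2},\qquad K=K_2.
\end{equation}

\begin{theorem}
Let $(X,Y)$ have a log-concave density on $\mathbb R\times\mathbb R^d$, and write $h_y=h(X|Y=y)$. For every $p>0$,
\begin{equation}
E\big(e^{ph_Y}\big)\leq K_p^{p/2}\,e^{ph(X|Y)}.
\end{equation}
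Equality holds when $d=1$ and $X$, $Y-X$ are independent standard exponential variables.
\label{th:entropy}
\end{theorem}

Theorem~\ref{th:entropy} and Property~\ref{prp:smooth} are proved in Appendices~\ref{app:entropy} and~\ref{app:smooth}.

\subsection{A Guarantee for Any Number of Sensors}

\begin{theorem}
Let $d\geq1$, $p>0$ and $\lambda>K_p\alpha^2$. Under strategy~\eqref{agent}, $E|S_i|^p$ and $E|A_i|^p$ are bounded uniformly over all stages and all adversarial strategies. In particular, $\lambda_d^*\leq K\alpha^2$.
\label{th:upper}
\end{theorem}

\begin{proof}
Given $\mathcal F_i$ and $(\pi_i,\nu_i)$, the pair $(S_i,\hat S_i)$ has the log-concave density $b_i(s)\nu_i(y-\pi_is)$. By~\eqref{constraint}, its conditional entropy $h(S_i|\hat S_i)$ is at most $h(b_i)-\frac12\log\lambda$. Theorem~\ref{th:entropy} gives
\begin{equation}
E\big(e^{ph(b_i^+)}\,\big|\,\mathcal F_i\big)\leq\vartheta^pe^{ph(b_i)},\qquad\vartheta|\alpha|<1,
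\label{contract}
\end{equation}
with $\vartheta=\sqrt{K_p/\lambda}$. By~\eqref{smooth}, $e^{h(b_{i+1})}\leq|\alpha|e^{h(b_i^+)}+c\omega$. Apply Minkowski's inequality if $p\geq1$, and subadditivity of $x^p$ if $p<1$. In both cases we obtain a contracting recursion, so $E(e^{ph(b_i)})$ is uniformly bounded. By Property~\ref{prp:known}(b,c), so is $E|S_i-\mu_i|^p$. Finally,
\[
S_{i+1}=(\alpha-\beta\kappa)S_i+\beta\kappa(S_i-\mu_i)+Z_i
\]
is a stable recursion whose input has bounded $p$-th moment. This bounds the $p$-th moments of $S_i$, $\mu_i$ and $A_i$.
\end{proof}

The condition of~\cite{ldl} therefore remains exact for a weaker notion of stability.

\begin{corollary}
For every $d$, the agent can keep the state bounded in probability against all log-concave attacks if and only if $\lambda>\alpha^2$.
\label{cor:tight}
\end{corollary}

\begin{proof}
Since $(\log\Gamma)'(2)=1-\gamma$, we have $K_p\to1$ as $p\to0$. Sufficiency follows from Theorem~\ref{th:upper}. If $\lambda\leq\alpha^2$, the Gaussian attack produces Gaussian beliefs with deterministic variances $\sigma_i^2\to\infty$.
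\end{proof}

\subsection{Interval Attacks}
Let $G_1,G_2$ be independent standard exponential variables. We consider two families of noise with a scale $w>0$:
\begin{itemize}
\item[(U)] $d=1$, and $C$ is uniform on $[-w/2,w/2]$;
\item[(E)] $d=2$, and $C=(-wG_1,wG_2)$.
\end{itemize}
In (E), one sensor reads low and the other reads high. The likelihood is $w^{-2}e^{-(y_2-y_1)/w}$ for $y_1\leq s\leq y_2$ and zero elsewhere. So in both families the posterior is the belief restricted to an interval $J$ determined by the report.

For the uniform belief on $[0,1]$, put $L=|J\cap[0,1]|$ and
\begin{equation}
\iota(w)=-E(\log L),\qquad\psi(w)=E(L^2).
\end{equation}
Here $\iota$ is the mutual information, and $\psi$ is the factor by which the expected variance shrinks. Because $L$ is random, $\psi>e^{-2\iota}$. The next result shows that this gap can be exploited in the actual game, where the beliefs are not uniform.

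\begin{proposition}
Fix one of the two families, and suppose that $e^{2\iota(w)}>\lambda$ and $\alpha^2\psi(w)>1$ for some $w$. Then there is a pure adversarial strategy under which $E(S_i^2)$ grows exponentially for every agent strategy. It uses noise from that family with a scale that depends on the belief. In case (U), it begins with finitely many stages of exponential noise.
\label{pro:attack}
\end{proposition}

For small $w$, the ratio $L/w$ in family (E) has nearly the law of $G_1+G_2$. This is the extremal law in Theorem~\ref{th:entropy}, and the resulting attack matches Theorem~\ref{th:upper} up to an additive constant.

\begin{theorem}
Let $d\geq2$ and $|\alpha|>1$. Then
\[
K(\alpha^2-1)\leq\lambda_d^*\leq K\alpha^2.
\]
Hence $\lambda_d^*/\alpha^2\to K$ as $|\alpha|\to\infty$, uniformly in $d\geq2$.
\label{th:two}
\end{theorem}

With one sensor and large $\lambda$, the posterior is usually close to a reflected translate of the noise density. Its entropy then fluctuates little, and the threshold is lower.

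\begin{theorem}
There is an absolute constant $c_0$ such that, for all $|\alpha|>1$,
\[
\alpha^2+\tfrac13(|\alpha|-1)\leq\lambda_1^*\leq\alpha^2+c_0|\alpha|.
\]
The lower bound also holds for $\lambda_d^*$ with any $d$.
\label{th:one}
\end{theorem}

Proposition~\ref{pro:attack} and Theorems~\ref{th:two} and~\ref{th:one} are proved in Appendices~\ref{app:attack}--\ref{app:one}.

\begin{remark}
These results have the following consequences.
\begin{itemize}
\item Under Gaussian attacks the number of sensors is irrelevant. Under log-concave attacks and for large $|\alpha|$, a second sensor multiplies the threshold by about $K$. All further sensors together add at most $K$ to it.
\item The attacks make the variance of the belief grow. They therefore succeed even if the agent learns $(\pi_i,\nu_i)$ before it acts.
\item For $\alpha^2<\lambda<\lambda_d^*$, the state can be kept bounded in probability, but no finite average reward can be guaranteed. This range is empty in the Gaussian game.
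\end{itemize}
\end{remark}

\section{NUMERICAL RESULTS}
\label{sec:num}
For each family, let $w_*$ solve $\alpha^2\psi(w_*)=1$. The corresponding attack succeeds for all $\lambda<e^{2\iota(w_*)}$. Table~\ref{tab} lists this value, evaluated from the closed forms~\eqref{psiE}, \eqref{iotaE} and~\eqref{formU}. The proofs do not use these numbers.

\begin{table}[h]
\caption{Critical values of $\lambda$, rounded to one decimal}
\label{tab}
\begin{center}
\begin{tabular}{|l||c|c|c|c|}
\hline
Gaussian threshold $\alpha^2$ & $2$ & $4$ & $25$ & $100$\\
\hline
Attack (U), one sensor & $2.7$ & $5.1$ & $27.6$ & $105.1$\\
\hline
Attack (E), two sensors & $3.3$ & $8.5$ & $63.2$ & $256.6$\\
\hline
Guarantee $K\alpha^2$, any number of sensors & $5.2$ & $10.3$ & $64.4$ & $257.6$\\
\hline
\end{tabular}
\end{center}
\end{table}

For $|\alpha|=10$, the Gaussian analysis declares every $\lambda>100$ safe. With two sensors and log-concave noise, the threshold lies between $256$ and $258$.

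\section{CONCLUSION}
\label{sec:concl}
The protection given by a mutual information constraint depends on the noise laws available to the adversary. For a scalar plant with disclosed attacks, the mean-square threshold is $\alpha^2$ for Gaussian noise and infinite for Gaussian mixtures. For log-concave noise it exceeds $\alpha^2$ by a factor of at most $6e^{2\gamma-2}$, and two sensors show that this factor cannot be reduced. We have not found the exact threshold for a fixed $\alpha$, and our bounds are relatively loose when $|\alpha|$ is close to one. The equilibria of the enlarged game and the case of vector states are also outside the scope of this paper.

\section*{APPENDIX}
\setcounter{subsection}{0}

\subsection{Proof of Theorem~\ref{th:entropy}}
\label{app:entropy}
The function $e^{h_y}$ need not be concave. For independent standard Laplace variables $X$ and $Y-X$, it equals $(1+|y|)e^{1/(1+|y|)}$. We replace it by a random length with the same geometric mean.

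For an integrable log-concave function $q\geq0$ on $\mathbb R$ and $\tau>0$, define
\[
m_q(\tau)=\int\min(q(x),\tau)\,dx=\int_0^\tau|\{q\geq\tau'\}|\,d\tau'.
\]
The ratio $m_q(\tau)/\tau$ is nonincreasing. For $u>0$ define
\begin{align}
H(q,u)&=u\int_0^\infty\log_+\frac{m_q(\tau)}{u\tau}\,d\tau\label{H1}\\
&=\int_0^\infty\Big(1-\frac{u\tau}{m_q(\tau)}\Big)_+m_q'(\tau)\,d\tau,\label{H2}
\end{align}
with $H=0$ if $\int q=0$. If $m_q(\tau)\leq u\tau$ for all $\tau$, both expressions vanish. Otherwise they agree by integration by parts up to the point where $m_q(\tau)=u\tau$. By~\eqref{H1}, $H$ is nondecreasing in $m_q$ and continuous along increasing sequences of functions $q$. It also satisfies $H(aq,u)=aH(q,u)$ for $a>0$.

\begin{lemma}
Let $q_0,q_1,q$ be integrable and log-concave, and let $0<v<1$. Suppose that $q((1-v)x_0+vx_1)\geq q_0(x_0)^{1-v}q_1(x_1)^v$ for all $x_0,x_1$. Then, for all $u_0,u_1>0$,
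\[
H(q,(1-v)u_0+vu_1)\geq H(q_0,u_0)^{1-v}H(q_1,u_1)^v.
\]
\label{lem:key}
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to a smooth family.}
We may assume that $H(q_j,u_j)>0$ for $j=0,1$. Interpolating $-\log q_j$ by chords on finer and finer grids approximates $q_j$ from below. So we may also assume that $-\log q_j$ is piecewise linear on a compact interval and infinite outside it.

Let $\tau_j>0$ solve $m_{q_j}(\tau_j)=u_j\tau_j$, and replace $q_j$ by $\min(q_j,\tau_j)$. This preserves the hypothesis and the value $H(q_j,u_j)$. Afterwards $\int q_j=u_j\tau_j\geq u_j\max q_j$. By homogeneity we may therefore assume that
\begin{equation}
\max q_j=1,\qquad u_j\leq\int q_j.
\label{norm}
\end{equation}

The level lengths $\ell_j(t)=|\{q_j\geq e^{-t}\}|$, $t\geq0$, are concave, piecewise linear and eventually constant. List the distinct slopes of $\ell_0$ and $\ell_1$ together in decreasing order, ending with zero. Let $w_k>0$ be the successive differences in this list. Then
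\[
\ell_j(t)=l(j)+\sum_kw_k\min(t,t_k(j)),\qquad l(j)\geq0,\quad0\leq t_1(j)\leq t_2(j)\leq\cdots.
\]
Extend $l$, $t_k$ and $u(j)=u_j$ to affine functions of $v\in[0,1]$. Define $\ell_v$ by the same formula. For $0<v<1$, let $q_v$ be the nonincreasing function on $[0,\infty)$ with maximum one and level lengths $\ell_v$.

The vertices $(0,l(v))$ and $(t_k(v),\ell_v(t_k(v)))$ of the graph of $\ell_v$ are affine in $v$, because the $t_k$ keep their order. For the value of $v$ in the lemma, the level length $\ell$ of $q$ satisfies
\[
\ell((1-v)t+vt')\geq(1-v)\ell_0(t)+v\ell_1(t').
\]
So $\ell$ lies above these vertices. Since it is concave and nondecreasing, $\ell\geq\ell_v$, and hence $m_q\geq m_{q_v}$. It remains to prove that the continuous function $F(v)=H(q_v,u(v))$ is log-concave on $[0,1]$.

If there is no positive slope, then $F=l-u$ is affine and positive. Otherwise $t_1(v)>0$ for $0<v<1$. Write $Q=-\log q_v$ and $m=m_{q_v}$. For any continuous $\varphi$,
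\begin{equation}
\int_{\{q_v>0\}}\varphi(Q(x))\,dx=l\varphi(0)+\sum_kw_k\int_0^{t_k}\varphi(t)\,dt.
\label{layer}
\end{equation}
Dots denote derivatives in $v$. For $0<\tau\leq1$, \eqref{layer} gives
\[
m(\tau)=l\tau+\sum_kw_k\int_0^{t_k}\min(\tau,e^{-t})\,dt,\qquad
\dot m(\tau)=\dot l\tau+\sum_kw_k\dot t_k\min(\tau,e^{-t_k}).
\]
The mass $M=m(1)$ is concave in $v$, since $\ddot M=-\sum_kw_k\dot t_k^2e^{-t_k}$. By~\eqref{norm}, $u\leq M$ on $[0,1]$. Formula~\eqref{H2} now becomes
\[
F=M-uD,\qquad D=\int_0^1\frac{\tau m'(\tau)}{m(\tau)}\,d\tau=\int_0^1\log\frac{M}{m(\tau)}\,d\tau>0.
\]
For $0<v<1$, the ratio $m(\tau)/\tau$ is strictly decreasing on $[e^{-t_1},1]$, so $F>0$. Also, $m(\tau)\geq\tau M$, while $\dot m$ and $\ddot m$ are $O(\tau)$ and $\ddot m$ jumps only where $\tau=e^{-t_k}$. By dominated convergence, $D$ is twice continuously differentiable.

Put $\eta=\dot D/D$ and
\[
\mathcal E(u)=\ddot M-2\eta\dot M+\eta^2M-u(\ddot D-\eta^2D).
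\]
For any affine function $u(\cdot)$, direct expansion of $F=M-uD$ gives
\begin{equation}
F\ddot F-\dot F^2=F\,\mathcal E(u)-(\dot F-\eta F)^2.
\label{identity}
\end{equation}
Fix $v_*\in(0,1)$. Since $\mathcal E$ is affine in $u$ and $0<u\leq M$, it suffices to prove $\mathcal E(0)\leq0$ and $\mathcal E(M)\leq0$ at $v_*$.

\emph{Step 2: the endpoint $u=0$.}
Put $\bar w_k=w_ke^{-t_k}/M$. The inequality $\mathcal E(0)\leq0$ is equivalent to
\begin{equation}
\Big(\frac{\dot M}M-\eta\Big)^2\leq\Big(\frac{\dot M}M\Big)^2+\sum_k\bar w_k\dot t_k^2.
\label{goal}
\end{equation}
Write $\langle\varphi\rangle=M^{-1}\int\varphi(Q)q_v\,dx$, which is an expectation. For $t\geq0$ define
\[
g(t)=M\int_0^1\frac{\min(\tau e^t,1)-\tau}{m(\tau)}\,d\tau,\qquad\text{so that}\qquad g'(t)=Me^t\int_0^{e^{-t}}\frac{\tau}{m(\tau)}\,d\tau.
\]
Then $g(0)=0$ and $g$ is increasing. Its derivative is nonincreasing, being the average of the nondecreasing function $M\tau/m(\tau)$ over $(0,e^{-t})$. By Fubini's theorem,
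\[
\langle g\rangle=\int_0^1\Big(1-\frac{\tau M}{m(\tau)}\Big)d\tau,\qquad\langle g'\rangle=D.
\]
We have $\dot D=\dot M/M-\int_0^1(\dot m/m)\,d\tau$ and
\[
\dot m(\tau)=\tau\dot M+\sum_kw_k\dot t_ke^{-t_k}\big(\min(\tau e^{t_k},1)-\tau\big).
\]
Hence $\dot D=\langle g\rangle\dot M/M-\sum_k\bar w_k\dot t_kg(t_k)$, that is,
\begin{equation}
D\Big(\frac{\dot M}M-\eta\Big)=(D-\langle g\rangle)\frac{\dot M}M+\sum_k\bar w_k\dot t_kg(t_k).
\label{linear}
\end{equation}
Applying~\eqref{layer} to $\varphi=(g^2e^{-t})'$, which vanishes at zero, gives
\[
\sum_k\bar w_kg(t_k)^2=2\langle gg'\rangle-\langle g^2\rangle\leq2\langle g\rangle D-\langle g\rangle^2.
\]
The inequality holds because $g$ and $g'$ are monotone in opposite directions and $\langle g^2\rangle\geq\langle g\rangle^2$. Thus
\[
(D-\langle g\rangle)^2+\sum_k\bar w_kg(t_k)^2\leq D^2.
\]
The Cauchy--Schwarz inequality applied to~\eqref{linear} now proves~\eqref{goal}.

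\emph{Step 3: the endpoint $u=M$.}
We approach this endpoint from the open region $u>M(v)$. There the integrand of~\eqref{H1} vanishes for $\tau\geq1$. Substituting $\tau=e^{-t}$ gives
\begin{equation}
H(q_v,u)=\int_0^\infty u\log_+\frac{\bar\ell(v,t)}{u}\,e^{-t}\,dt,\qquad\bar\ell(v,t)=\int_0^\infty\ell_v(t+s)e^{-s}\,ds.
\label{H3}
\end{equation}
The function $\ell_v(t)$ is jointly concave in $(v,t)$, and so is $\bar\ell$. The map $(u,x)\mapsto u\log(x/u)$ is concave, and it is increasing in $x$. The positive part of a concave function is log-concave. So the first integrand in~\eqref{H3} is log-concave in $(v,u,t)$, and by Pr\'ekopa's theorem its integral is log-concave in $(v,u)$.

For $e^{-t_1(v_*)}<\xi<1$ define
\[
M_\xi=m(\xi),\qquad D_\xi=\int_0^\xi\frac{\tau m'(\tau)}{m(\tau)}\,d\tau=\int_0^\xi\log\frac{M_\xi}{m(\tau)}\,d\tau,\qquad u_\xi=\frac{M_\xi(v_*)}{\xi}.
\]
Both $M_\xi$ and $D_\xi$ are twice continuously differentiable near $v_*$. By~\eqref{H2},
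\[
M_\xi(v)-uD_\xi(v)\leq H(q_v,u),
\]
with equality at $(v_*,u_\xi)$. Strict monotonicity of $m(\tau)/\tau$ on $[e^{-t_1},1]$ shows that the common value is positive and that $u_\xi>M(v_*)$.

Along any line through $(v_*,u_\xi)$, the function $\log(M_\xi-uD_\xi)$ thus locally touches a concave function from below. Its second derivative at that point is therefore nonpositive. Apply~\eqref{identity} with $M_\xi,D_\xi$ in place of $M,D$, and choose the slope $\dot u$ so that the square vanishes. This is possible since $D_\xi>0$. We obtain $\mathcal E_\xi(u_\xi)\leq0$, where $\mathcal E_\xi$ is formed from $M_\xi$ and $D_\xi$.

As $\xi\uparrow1$, the values of $M_\xi,D_\xi$ and of their first two derivatives at $v_*$ converge to those of $M,D$. Also $u_\xi\to M(v_*)$. Hence $\mathcal E(M)\leq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:entropy}]
For $q\in\mathcal L$, let $X\sim q$, and let $U,U'$ be independent uniform variables on $(0,1)$, independent of $X$. Put
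\[
T=q(X)U',\qquad W=U\,m_q(T)/T.
\]
The distribution function of $T$ is $m_q$, so~\eqref{H2} gives $P(W>u)=H(q,u)$. Moreover, $m_q(T)$ is uniform on $(0,1)$ and $E\log T=-h(q)-1$. Hence $E\log(m_q(T)/T)=h(q)$. With Jensen's inequality this gives
\begin{equation}
E\log W=h(q)-1,\qquad E(W^p)\geq\frac{e^{ph(q)}}{p+1}.
\label{Wmom}
\end{equation}

Now let $f$ be the density of $(X,Y)$, and carry out this construction conditionally on $Y$. The variable $\log W$ is integrable, because $\log f(X,Y)$ and the log-density of $Y$ are integrable. By homogeneity of $H$,
\[
P(W>u)=\int H(f(\cdot,y),u)\,dy.
\]
Every section $f(\cdot,y)$ is integrable, as a log-concave density has an exponential envelope. By Lemma~\ref{lem:key}, the integrand is log-concave in $(y,u)$. By Pr\'ekopa's theorem, $P(W>u)$ is log-concave in $u$.

It follows that $\zeta(x)=\sup\{u\geq0:P(W>u)\geq e^{-x}\}$ is nonnegative, nondecreasing and concave. In particular, $\zeta(x)/x$ is nonincreasing. The variable $W$ has the law of $\zeta(G)$ for a standard exponential $G$. Put $\tilde W=\zeta(G)e^{-\gamma-E\log W}$, so that $E\log\tilde W=-\gamma=E\log G$. By convexity of the exponential function,
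\[
G^p-\tilde W^p\geq p\,\tilde W^p\log(G/\tilde W).
\]
Both $\tilde W^p$ and $\log(G/\tilde W)$ are nondecreasing functions of $G$, and the second has mean zero. So the right side has nonnegative mean, and $E(\tilde W^p)\leq\Gamma(p+1)$. Averaging~\eqref{Wmom} over $Y$, we conclude that
\[
E\big(e^{ph_Y}\big)\leq(p+1)E(W^p)\leq\Gamma(p+2)\,e^{p(\gamma-1+h(X|Y))}.
\]

In the exponential example, $h_y=\log y$ and $Y$ has density $ye^{-y}$. Then $E(Y^p)=\Gamma(p+2)$ and $E\log Y=1-\gamma$, so equality holds.
\end{proof}

\subsection{Proof of Property~\ref{prp:smooth}}
\label{app:smooth}
\begin{proof}
Let $T=b(X)U$, with $U$ uniform on $(0,1)$ and independent of $(X,Z)$. Given $T$, the variable $X$ is uniform on an interval $[x_-,x_+]$ of length $\ell(T)$. The density of $T$ is $\ell$ on $(0,\|b\|_\infty)$, so $E(1/\ell(T))=\|b\|_\infty$.

Let $\chi(x)=-(1-x)\log(1-x)$. This function is concave on $[0,1]$ and vanishes at zero, so it is subadditive. Given $T$, the density of $X+Z$ at $y$ is $(1-P(Z>y-x_-)-P(Z<y-x_+))/\ell(T)$. Since $Z$ is independent of $(X,T)$,
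\begin{align*}
h(X+Z)-h(X)&=I(Z;X+Z)\leq I(Z;X+Z\,|\,T)\\
&=E\Big[\frac1{\ell(T)}\int\chi\big(P(Z>y-x_-)+P(Z<y-x_+)\big)dy\Big]\\
&\leq\|b\|_\infty\int\big[\chi(P(Z>y))+\chi(P(Z<y))\big]dy.
\end{align*}
The last integral is at most $c\omega$ by Property~\ref{prp:known}(c). This proves the first inequality.

Put $x=e^{h(X)}$. If $x\geq\omega$, the first inequality and Property~\ref{prp:known}(b) give $e^{h(X+Z)}\leq xe^{c\omega/x}$, which is at most $x+c\omega$ for a larger $c$. If $x<\omega$, Property~\ref{prp:known}(b) gives $e^{2h(X+Z)}\leq2\pi e(x^2+\omega^2)\leq4\pi e\omega^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:attack}}
\label{app:attack}
\begin{proof}
The actions translate the states, reports and beliefs by publicly known amounts. We subtract these amounts and let the attack depend on the translated beliefs. The law of $\Phi(b_i)$ is then the same for all agent strategies. We have
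\begin{equation}
E(S_i^2)\geq E(\sigma_i^2)\geq\frac{E\Phi(b_i)}{2\pi e},\qquad E(\sigma_{i+1}^2)\leq\alpha^2E(\sigma_i^2)+\omega^2.
\label{var}
\end{equation}
So it suffices to make $E\Phi(b_i)$ grow exponentially along an arithmetic progression of stages.

\emph{Step 1: the dynamic program.}
Call a scale $x>0$ \emph{admissible} at $b\in\mathcal L$ if noise of that scale satisfies~\eqref{constraint} strictly. The information is at least $h(b)-E\log|J|\geq h(b)-\log(2x)$, so all small scales are admissible. Since mutual information is lower semicontinuous, admissibility is an open condition on $(b,x)$.

We treat $\omega\geq0$ as a variable. Let $f_{b,x}$ be the density of the report, and let $\Lambda_\omega(b,x,y)$ be the next belief after report $y$. For a nonnegative lower semicontinuous function $\Psi$ on $\mathcal L\times[0,\infty)$, put
\[
\mathcal T\Psi(b,\omega)=\sup_{x\text{ admissible at }b}\int f_{b,x}(y)\,\Psi(\Lambda_\omega(b,x,y),\omega)\,dy.
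\]
For fixed $y$, both $f_{b,x}(y)$ and $\Lambda_\omega(b,x,y)$ are continuous in $(b,x,\omega)$ wherever $f_{b,x}(y)>0$. This includes $\omega=0$. By Fatou's lemma, the integral is lower semicontinuous in $(b,x,\omega)$. Hence $\mathcal T\Psi$ is lower semicontinuous, and the supremum can be restricted to rational scales.

We use $\Psi=\Phi$ and bounded $\Psi$, for which all iterates are finite by~\eqref{var}. In each stage, take the first admissible rational scale, in a fixed enumeration, that attains a prescribed fraction of the supremum. This gives measurable pure $n$-stage strategies that attain any fixed fraction less than one of $\mathcal T^n\Psi$.

\emph{Step 2: growth without disturbances.}
Let $\omega=0$. Choose $\epsilon>0$ such that $e^{-\epsilon}\iota(w)>\frac12\log\lambda$ and $\varrho=e^{-\epsilon}\alpha^2\psi(w)>1$. Call $b\in\mathcal L$ \emph{flat} if its support is a bounded interval, of length $\ell$ say, in whose interior $\log b$ varies by at most $\epsilon$. There we have $e^{-\epsilon}/\ell\leq b\leq e^\epsilon/\ell$.

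A flat belief is thus a mixture that gives weight $e^{-\epsilon}$ to the uniform density on its support. Mutual information is nonnegative and concave in the input law, so the scale $w\ell$ is admissible. The next belief is again flat, and its expected squared length is at least $\varrho\ell^2$. Since $\Phi(b)\geq e^{-2\epsilon}\ell^2$, induction gives
\[
\mathcal T^n\Phi(b,0)\geq e^{-2\epsilon}\varrho^n\ell^2\qquad\text{for flat }b.
\]

Now let $b\in\mathcal L_0$. By Property~\ref{prp:known}(c) and concavity, there is a fixed interval around zero on which $\log b$ is bounded and Lipschitz, uniformly in $b$. Use one stage with a sufficiently small fixed scale, admissible at every $b\in\mathcal L_0$. With probability bounded below, $J$ lies in this interval and has length between one and two times the scale. The next belief is then flat, with length bounded below. Consequently there is an $n$ such that
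\begin{equation}
\mathcal T^n\Phi(b,0)>3\Phi(b)\qquad\text{for all }b\in\mathcal L_0.
\label{triple}
\end{equation}

\emph{Step 3: growth from wide beliefs.}
By lower semicontinuity and compactness of $\mathcal L_0$, inequality~\eqref{triple} persists for all disturbance levels up to some $\omega_0>0$. Return to the given $\omega$, and put $\Phi_0=2\pi e\omega^2/\omega_0^2$. If $\Phi(b)\geq\Phi_0$, then $b$ has standard deviation at least $\omega/\omega_0$. Translation and scaling then give $\mathcal T^n\Phi(b,\omega)>3\Phi(b)$.

So there is an $n$-stage strategy that satisfies, from every belief,
\[
E(\Phi(b_{i+n})\,|\,b_i)\geq2\Phi(b_i)-2\Phi_0.
\]
Repeating it $j$ times gives
\begin{equation}
E(\Phi(b_{i+jn})\,|\,b_i)-2\Phi_0\geq2^j(\Phi(b_i)-2\Phi_0).
\label{growth}
\end{equation}

\emph{Step 4: reaching a wide belief.}
In case (U), use the noise $xG_1$ in this step. Step 1 applies to it as well, since the information is at least $h(b)-h(xG_1)$. Let $\Psi$ be the indicator of $\{\Phi>3\Phi_0\}$. The sets $O_k=\{b:\mathcal T^k\Psi(b,\omega)>0\}$ are open. We claim that $O_k$ contains every Gaussian $b$ with $\alpha^{2k}\Phi(b)>3\Phi_0$.

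The claim is clear for $k=0$. For $k\geq1$, take any admissible scale $x$. In case (E), the posterior tends to $b$ as $y_1\to-\infty$ and $y_2\to\infty$. With noise $xG_1$, the posterior is proportional to $b(s)e^{s/x}$ on $s\leq y$, and it tends to a translate of $b$ as $y\to\infty$. In both cases the next belief tends to a Gaussian density with entropy power at least $\alpha^2\Phi(b)$. By induction, this limit lies in the open set $O_{k-1}$. So the next belief lies in $O_{k-1}$ with positive probability, which proves the claim.

Since $b_1$ is Gaussian and $|\alpha|>1$, for some $k$ the adversary reaches $\Phi(b_{k+1})>3\Phi_0$ with positive probability. It then follows the strategy of Step 3. Applying~\eqref{growth} on this event, and $\Phi\geq0$ off it, completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:two}}
\label{app:two}
\begin{proof}
The upper bound is Theorem~\ref{th:upper}. An additional sensor can repeat the first report with independent Gaussian noise added. This keeps the noise vector log-concave and does not change the beliefs. So an attack with $d$ sensors extends to any larger number, and it suffices to treat $d=2$.

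Use family (E), and put $\rho=1/w$. Under the uniform belief, the event that neither end of $J$ leaves $[0,1]$ contributes the density $\rho^2x(1-x)e^{-\rho x}$ to the law of $L$. The event that exactly one end leaves contributes $2\rho xe^{-\rho x}$. The remaining mass $e^{-\rho}$ is at $L=1$. Hence
\[
P(L>x)=(1+\rho x(1-x))e^{-\rho x},\qquad0\leq x<1.
\]
Integration gives
\begin{align}
\psi&=\int_0^16x(1-x)e^{-\rho x}\,dx=\frac{6}{\rho^3}\big(\rho-2+(\rho+2)e^{-\rho}\big),\label{psiE}\\
\iota&=\int_0^\rho\frac{1-e^{-x}}x\,dx-1+\frac{1-e^{-\rho}}\rho=\log\rho+\gamma-1+\int_\rho^\infty\frac{1-e^{-x}}{x^2}\,dx.\label{iotaE}
\end{align}
Since $1-e^{-x}\geq x/(1+x)$, the last integral is at least $\log(1+1/\rho)$. Therefore
\begin{equation}
e^{2\iota}\geq\frac K6(\rho+1)^2.
\label{iotabound}
\end{equation}

We next show that $6/\psi\leq(\rho+1)^2+6$. By~\eqref{psiE}, this is equivalent to
\[
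\rho^3+4\rho^2+11\rho+14-(14-3\rho)e^\rho\geq0.
\]
The Taylor coefficients of $(14-3\rho)e^\rho$ are $(14-3k)/k!$, and they are negative for $k\geq5$. So the left side is at least $\rho^3(30-15\rho+\rho^3)/180$. The cubic in parentheses has minimum $30-10\sqrt5>0$ on $\rho>0$, which proves the inequality. With~\eqref{iotabound}, we obtain $e^{2\iota}\geq K(1/\psi-1)$.

By~\eqref{psiE}, $\psi$ increases continuously and strictly from zero to one as $w$ increases. At the solution $w_*$ of $\alpha^2\psi(w_*)=1$, we have $e^{2\iota(w_*)}\geq K(\alpha^2-1)$. If $\lambda<e^{2\iota(w_*)}$, then a slightly larger $w$ satisfies both conditions of Proposition~\ref{pro:attack}. Hence $\lambda_d^*\geq K(\alpha^2-1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:one}}
\label{app:one}
\begin{proof}
\emph{Lower bound.}
In family (U), $L$ is a trapezoidal function of the report, and the report has density $L/w$. Integration gives
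\begin{equation}
(\psi,\iota)=\begin{cases}\big(w^2(1-w/2),\ w/2-\log w\big),&w\leq1,\\[2pt]\big(1-1/(2w),\ 1/(2w)\big),&w\geq1.\end{cases}
\label{formU}
\end{equation}
Put $x=\min(w,1/w)$. In both cases $\psi e^{2\iota}=e^x(1-x/2)$. This function of $x$ is concave on $[0,1]$, with endpoint values $1$ and $e/2>4/3$. So it is at least $1+x/3$.

Again $\psi$ increases strictly from zero to one. Let $\alpha^2\psi(w_*)=1$. If $w_*\leq1$, then $x=w_*\geq1/|\alpha|$. If $w_*\geq1$, then $\alpha^2x=2(\alpha^2-1)$. In both cases $\alpha^2x\geq|\alpha|-1$, and hence
\[
e^{2\iota(w_*)}\geq\alpha^2+\tfrac13(|\alpha|-1).
\]
Proposition~\ref{pro:attack} applies to every $\lambda<e^{2\iota(w_*)}$, as in Appendix~\ref{app:two}, and the attack extends to every $d$.

\emph{Upper bound.}
Let $\lambda\geq6$, and fix one stage. The gain is nonzero by~\eqref{constraint}. After affine changes of the report and the state, we have $Y=X+C$, where $X\sim b\in\mathcal L$ and $C\sim\nu\in\mathcal L_0$ are independent. These changes preserve the ratio $\Phi(b^+)/\Phi(b)$.

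Constraint~\eqref{constraint} reads $\lambda\Phi(\nu)\leq\Phi(b*\nu)$. If $b$ has variance $\sigma^2$, Property~\ref{prp:known}(b) gives $\lambda\leq(2\pi/e)(\sigma^2+1)\leq3(\sigma^2+1)$. Hence $\|b\|_\infty\leq1/\sigma\leq\sqrt{6/\lambda}$. By~\eqref{smooth},
\begin{equation}
\Phi(\nu)\leq\frac{\Phi(b)}\lambda\,e^{c/\sqrt\lambda}.
\label{noisebound}
\end{equation}

Let $\nu_y$ be the density of $C$ given $Y=y$. It has the same entropy as the posterior of $X$. Define
\[
\Delta(y)=\int_{\{\nu>0\}}\big(x^2+|\log\nu(x)|\big)\,|\nu_y(x)-\nu(x)|\,dx.
\]
Then $h(\nu_y)\leq-\int\nu_y\log\nu\leq h(\nu)+\Delta(y)$. Also, $\nu_y$ has second moment at most $1+\Delta(y)$. With Property~\ref{prp:known}(b), these two bounds give
\begin{equation}
\frac{\Phi(\nu_y)}{\Phi(\nu)}\leq\min\big(e^{2\Delta(y)},\,3(1+\Delta(y))\big)\leq1+7\Delta(y).
\label{Delta}
\end{equation}
A unimodal density $b$ has total variation $2\|b\|_\infty$. So $\|b(\cdot-x)-b*\nu\|_1\leq2\|b\|_\infty E|x-C|\leq2\|b\|_\infty(|x|+1)$. By Bayes' rule and Property~\ref{prp:known}(c),
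\[
E\Delta(Y)=\int_{\{\nu>0\}}\big(x^2+|\log\nu(x)|\big)\nu(x)\,\|b(\cdot-x)-b*\nu\|_1\,dx\leq c\|b\|_\infty.
\]
Combining this with~\eqref{noisebound} and~\eqref{Delta}, we find an absolute constant $c_0\geq5$ such that
\[
E\Phi(b^+)\leq\Big(1+\frac{c_0}{\sqrt\lambda}\Big)\frac{\Phi(b)}\lambda\qquad\text{for all }\lambda\geq6.
\]

If $\lambda>\alpha^2+c_0|\alpha|$, then $\lambda>6$ and $\alpha^2(1+c_0/\sqrt\lambda)<\alpha^2+c_0|\alpha|<\lambda$. Thus~\eqref{contract} holds with $p=2$ and $\vartheta^2=(1+c_0/\sqrt\lambda)/\lambda$. The rest of the proof of Theorem~\ref{th:upper} shows that~\eqref{agent} is stabilizing.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ldl} Z. Li, G. D\'an, and D. Liu, ``A game theoretic analysis of LQG control under adversarial attack,'' in \emph{Proc. IEEE CDC}, 2020. arXiv:2009.02877.
\bibitem{tatikonda} S. Tatikonda and S. Mitter, ``Control under communication constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~7, 2004.
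\bibitem{nair} G. N. Nair and R. J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, vol.~43, 2004.
\bibitem{sahai} A. Sahai and S. Mitter, ``The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~8, 2006.
\bibitem{minero} P. Minero, M. Franceschetti, S. Dey, and G. N. Nair, ``Data rate theorem for stabilization over time-varying feedback channels,'' \emph{IEEE Trans. Autom. Control}, vol.~54, no.~2, 2009.
\bibitem{sensing1} M. Li, F. Liu, Y. Xiong, J. Xu, and T. Liu, ``Sensing-limited control of noiseless linear systems under nonlinear observations,'' arXiv:2601.12782, 2026.
\bibitem{sensing2} M. Li, F. Liu, Y. Xiong, J. Xu, T. Liu, W. Yuan, and S. Jin, ``How much sensing information is needed to control an unstable linear system?'' arXiv:2606.31396, 2026.
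\bibitem{bobkov} S. Bobkov and M. Madiman, ``The entropy per coordinate of a random vector is highly constrained under convexity conditions,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~8, 2011.
\bibitem{marsiglietti} A. Marsiglietti and V. Kostina, ``A lower bound on the differential entropy of log-concave random vectors with applications,'' \emph{Entropy}, vol.~20, no.~3, 2018.
\bibitem{mnr} J. Melbourne, P. Nayar, and C. Roberto, ``Minimum entropy of a log-concave variable for fixed variance,'' arXiv:2309.01840, 2023.
\bibitem{berwald} L. Berwald, ``Verallgemeinerung eines Mittelwertsatzes von J. Favard f\"ur positive konkave Funktionen,'' \emph{Acta Math.}, vol.~79, 1947.
\bibitem{borell} C. Borell, ``Complements of Lyapunov's inequality,'' \emph{Math. Ann.}, vol.~205, 1973.
\bibitem{barlow} R. E. Barlow, A. W. Marshall, and F. Proschan, ``Properties of probability distributions with monotone hazard rate,'' \emph{Ann. Math. Statist.}, vol.~34, 1963.
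\bibitem{fmw} M. Fradelizi, M. Madiman, and L. Wang, ``Optimal concentration of information content for log-concave densities,'' in \emph{High Dimensional Probability VII}, Birkh\"auser, 2016.
\bibitem{prekopa} A. Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol.~34, 1973.
\bibitem{lovasz} L. Lov\'asz and S. Vempala, ``The geometry of logconcave functions and sampling algorithms,'' \emph{Random Structures Algorithms}, vol.~30, 2007.
\bibitem{cule} M. Cule and R. Samworth, ``Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density,'' \emph{Electron. J. Stat.}, vol.~4, 2010.
\end{thebibliography}

\end{document}
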